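\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\med}{\operatorname{med}}
\allowdisplaybreaks

\title{Learning the Inverse Temperature of Spin Glasses under Hard Constraints:\\ Degree Thresholds for One Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to estimate the inverse temperature $\beta$ of an $n$-spin Ising model from one sample, when the model is conditioned on a $k$-SAT formula in which each variable occurs at most $d$ times. Chauhan and Panageas obtained error $O(\Delta^3/\sqrt n)$ for couplings $\pm1/\Delta$ on a graph of maximum degree $\Delta=o(n^{1/6})$, provided $k\gtrsim\Delta^3\log(d^2k)$. They asked whether models such as that of Sherrington and Kirkpatrick (SK) can be handled without this dependence on $\Delta$.

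We allow every interaction matrix with $\|A\|_\op\le1$ and $\|A\|_F^2=\Omega(n)$, with no bound on degrees or row sums, at every bounded $\beta$. For this class the largest formula degree that permits consistent estimation is
\[ d=\exp\big(\Theta(\sqrt{k\log k})\big). \]
Below this threshold, a pseudolikelihood estimator computed in nearly linear time has error $O(\log(2d)/\sqrt n)$. Above it, there are low-temperature instances on which no estimator is consistent. For spin glasses with symmetric disorder, including the SK model at any fixed temperature, the threshold rises to $\Theta(2^k/k)$, the order of the satisfiability threshold. In the setting of Chauhan and Panageas, the same method gives error $O(\Delta^2/\sqrt n)$ for $k\gtrsim\log(2d\Delta)$.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

The Ising model is the basic Markov random field on the hypercube. A symmetric matrix $A$ and an inverse temperature $\beta$ define the measure
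\[ \mu_\beta(\sigma)\propto\exp\Big(\frac\beta2\,\sigma^\top A\sigma\Big),\qquad\sigma\in\{\pm1\}^n. \]
A network can often be observed only once, so one would like to recover $\beta$ from $A$ and a single sample. Chatterjee \cite{Cha07} showed that Besag's maximum pseudolikelihood estimator (MPLE) \cite{Bes75} does so at rate $n^{-1/2}$ whenever $A$ has bounded \emph{operator norm} and the free energy is nondegenerate. The choice of norm matters. In the SK model the operator norm is bounded, but the absolute row sums are of order $\sqrt n$.

Much less is known when \emph{hard constraints} forbid some configurations. Galanis, Kalavasis and Kandiros \cite{GKK24} modelled such constraints by a bounded-degree $k$-SAT formula and studied product measures conditioned on it. Chauhan and Panageas \cite{CP25} extended this to the Ising model. They take $A_{ij}=\pm1/\Delta$ on the edges of a connected graph of maximum degree $\Delta=o(n^{1/6})$, and $|\beta|<B$. Their main theorem gives error $O(\Delta^3/\sqrt n)$ when the clause size $k$ and the formula degree $d$ satisfy
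\begin{equation}\label{eq:CP}
k\ge\frac{4\Delta^3(1+\log(d^2k+1))}{\log(1+e^{-2B})}.
\end{equation}

These results apply the Lov\'asz Local Lemma to a measure in which every spin takes both values with constant conditional probability. That requires bounded row sums. Under an operator norm bound, a spin can feel a field of order $\sqrt n$ and be essentially deterministic, and the formula can use such spins to freeze others. The first open question of \cite{CP25} concerns the SK model, and the third concerns the restriction on $\Delta$. Both are part of the following problem.
\begin{center}
\parbox{0.85\linewidth}{\centering\itshape How many hard constraints can single-sample estimation tolerate when the interactions are bounded only in operator norm?}
\end{center}

\subsection{Our Results}

Let $\Phi$ be a CNF formula on $n$ variables in which each clause has exactly $k\ge2$ distinct variables. It has \emph{degree} at most $d$ if each variable occurs in at most $d$ clauses. Identify $+1$ with true, and let $S\subseteq\{\pm1\}^n$ be the set of solutions. The truncated Ising model is\footnote{The factor $1/2$ only rescales $\beta$. With it, the single-site conditional laws are the ones used in \cite{CP25}.}
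\[ \Pr\nolimits_{\beta,S}(\sigma)=\mu_\beta(\sigma\mid S)\propto\exp\Big(\frac\beta2\,\sigma^\top A\sigma\Big)\mathbf 1\{\sigma\in S\}. \]
The learner knows $A$, $\Phi$ and a bound $B\ge|\beta^*|$, and sees one sample from $\Pr_{\beta^*,S}$.

\begin{theorem}[Informal version of Theorems \ref{thm:main} and \ref{thm:lower}]
Consider matrices with $\|A\|_\op\le1$ and $\|A\|_F^2\ge\alpha n$, where $\alpha$ and $B$ are constants and $k$ is large.
\begin{enumerate}
\item If $d\le\exp(c\sqrt{k\log k})$, a nearly linear time algorithm estimates $\beta^*$ to within $O(\log(2d)/\sqrt n)$ with probability $99\%$.
\item If $d\ge\exp(C\sqrt{k\log k})$, $B\ge5$ and $\alpha\le1/2$, there are instances on which no estimator is consistent.
\end{enumerate}
\end{theorem}

This threshold is subexponential in $k$, whereas for product measures it is exponential \cite{GGZ25}. The hard instances fit the formula to the matrix. When the couplings have random signs this cannot be done, and far more constraints are allowed.

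\begin{theorem}[Informal version of Theorem \ref{thm:glass}]
For the SK model at any fixed temperature, and any fixed formula of degree $d\le c\,2^k/k$, the MPLE has error $O(\sqrt{k/n})$ with probability $99\%$ once $n$ is large.
\end{theorem}

\begin{remark*}[Lower bounds]
There are uniquely satisfiable $k$-CNF formulas of degree $O(2^k/k)$ \cite{MP10,GST16}. As noted in \cite{GGZ25}, these reveal nothing about $\beta^*$. So the second theorem is optimal up to a constant factor in $d$. The temperature enters only through that factor, and does not affect the base of the exponential.
\end{remark*}

\begin{remark*}[Bounded-degree graphs]
Both positive results follow from one criterion, Proposition \ref{prop:criterion}, which also covers the matrices of \cite{CP25}. For those it gives error $O(\Delta^2/\sqrt n)$ when $d\le c(1+e^{-2B})^k/(k\Delta^2)$ (Corollary \ref{cor:graph}). Condition \eqref{eq:CP} implies this as soon as $k$ exceeds a constant depending on $B$.
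\end{remark*}

\subsection{Technical Overview}

As in \cite{Cha07,GKK24,CP25}, we bound the first derivative of the log-pseudolikelihood from above and its curvature from below. Only \emph{flippable} variables contribute to the curvature, that is, variables whose value can be changed without leaving $S$. The main task is to show that few variables are \emph{frozen}, meaning not flippable.

We do not bound the probability that a given variable is frozen. We show instead that freezing many variables costs free energy. The Hubbard--Stratonovich transform writes $\mu_\beta$ as a mixture of product measures. To each of them we apply a weighted form of the satisfiability coding lemma of Paturi, Pudl\'ak and Zane \cite{PPZ99}. Each frozen variable with a moderate field turns out to cost $\Omega(1/w)$, where the effective width $w$ is at most $k$, and is $O(\log(2d))$ in the setting of our main theorem. Hence, if the \emph{survival probability} $\mu_\beta(S)$ is at least $e^{-\eps n}$, only $O(w\eps n)$ such variables are frozen.

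It remains to bound $\eps$. To satisfy the formula, it suffices to let each strongly biased spin oppose its field with probability $\eta\approx\log(dk)/k$. The spins that need this help have fields $\Omega(\log k)$, and the squared fields sum to $O(n)$. The cost is therefore $\eps=O(\eta/\log k)$, and $w\eps$ is small when $\log^2d\ll k\log k$. For symmetric disorder, convex concentration gives the bound $\eps=O(\sqrt{d2^{-k}/k})$ instead.

The first derivative also needs care, because flipping one spin can change which others are flippable. The extra terms come from two-dimensional faces of the cube with exactly three corners in $S$. We charge each such face to a frozen variable, and each frozen variable is charged at most $k$ times, whatever the value of $d$.

The lower bound realizes the same trade-off. A small set of spins feels a field of order $\log k$, and the formula offers two options. Either a fraction of order $\log(d)/k$ of these spins oppose their field, or the energy takes one prescribed value. Using a recent construction of Lecomte and Ramakrishnan \cite{LR26}, we make the second option cost only $O(n/\log d)$. When this option is the cheaper one, the sample is nearly independent of $\beta$.

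\subsection{Related Work}

Single-sample estimation without constraints was developed in \cite{Cha07,BM18,DDP19,DDDK21}. Bhattacharya and Ramanan \cite{BR21} treated the hard-core model and $H$-colorings. For product measures conditioned on a $k$-SAT formula, the results of \cite{GKK24} were strengthened by Galanis, Goldberg and Zhang \cite{GGZ25}. Their current version allows $d\le(1+e^{-B})^k/(ek)$, where $B$ bounds the log-odds of a variable. Their impossibility results use formulas in which one solution is far from all others, and Lemma \ref{lem:rigid} is a variant of that idea. Truncated product measures with many samples are studied in \cite{FKT20,CP26}. The closest work to ours is \cite{CP25}.

Two of our tools come from circuit complexity. Lemma \ref{lem:coding} is the argument of \cite{PPZ99} with biased coins, preceded by a width reduction in the spirit of Schuler \cite{Sch05} and Calabro, Impagliazzo and Paturi \cite{CIP06}. For the uniform measure, Hirahara \cite{Hir17} combined these two ideas to count isolated solutions. Lemma \ref{lem:lock} is the construction behind the depth-three circuits for Majority in \cite{LR26}. We include its proof for completeness.

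\section{Preliminaries}

\subsection{Notation}

Logarithms are natural, and $B,d\ge1$. Interaction matrices are symmetric with zero diagonal, and $\|A\|_\infty=\max_i\sum_j|A_{ij}|$. The local fields, or magnetizations, are $m_i=m_i(\sigma)=\sum_jA_{ij}\sigma_j$. If $\|A\|_\op\le1$, then
\begin{equation}\label{eq:basic}
\sum_im_i(\sigma)^2\le n\quad\text{for all }\sigma,\qquad\sum_jA_{ij}^2\le1\quad\text{for all }i.
\end{equation}
We write $M$ for the number of clauses, so $M\le dn/k$. Let $\sigma^i$ be $\sigma$ with coordinate $i$ flipped, and let $\sigma^{ij}=(\sigma^i)^j$. For $\sigma\in S$ put $e_i(\sigma)=\mathbf 1\{\sigma^i\in S\}$. Variable $i$ is frozen if $e_i(\sigma)=0$. In that case some clause is \emph{critical} for $i$: its only true literal is the one on $i$. Finally, let
\[ N_L(\sigma)=\#\{i: e_i(\sigma)=0,\ |m_i(\sigma)|\le L\}. \]

\subsection{Maximum Pseudo-Likelihood Estimation}

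For a weight $\omega:\R\to[0,1]$, let $\hat\beta$ be a minimizer over $[-B,B]$ of
\[ \phi(\beta;\sigma)=\sum_ie_i\,\omega(m_i)\big(\log(2\cosh\beta m_i)-\beta m_i\sigma_i\big). \]
Its first two derivatives in $\beta$ are
\[ \phi_1(\beta;\sigma)=\sum_ie_i\,\omega(m_i)\,m_i\big(\tanh(\beta m_i)-\sigma_i\big),\qquad
\phi_2(\beta;\sigma)=\sum_i\frac{e_i\,\omega(m_i)\,m_i^2}{\cosh^2(\beta m_i)}\ge0. \]
The MPLE is the case $\omega\equiv1$. Fix a $C^2$ function $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. The \emph{trimmed MPLE} is the case $\omega(x)=\chi(x/L)$, where $L$ is the constant of Lemma \ref{lem:magnet}.

\subsection{Auxiliary Lemmas}\label{sec:aux}

We use three standard tools. The first is Talagrand's convex concentration inequality.

\begin{lemma}[\cite{Tal96}]\label{lem:tal}
Let $f:[-1,1]^n\to\R$ be convex and $a$-Lipschitz in the Euclidean norm. Under any product measure on $\{\pm1\}^n$, a median $\med f$ satisfies $\Pr[|f-\med f|\ge t]\le4e^{-t^2/(16a^2)}$ for all $t>0$.
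\end{lemma}

The second is the lopsided local lemma \cite{ES91}, together with the marginal bound of \cite{HSS11}.

\begin{lemma}\label{lem:lll}
Let $\nu$ be a measure on $\{\pm1\}^n$ under which each spin, conditioned on all others, takes each value with probability at least $\eta>0$. If $4dk(1-\eta)^k\le1$, then $\nu(S)\ge\exp(-4M(1-\eta)^k)$. If $\nu$ is also a product measure, then $\nu(\sigma_i=s\mid S)\le2\nu(\sigma_i=s)$ for all $i$ and $s$.
\end{lemma}

The third is the Hubbard--Stratonovich transform; see \cite{BB19} for its use under a spectral condition. For $h\in\R^n$, let $\pi_h$ be the product measure proportional to $e^{\langle h,\sigma\rangle}$. For $L\ge1$ put
\[ K_L(h)=\{i:|h_i|\le B(L+3)\},\qquad\gamma_L=\big(1+e^{2B(L+3)}\big)^{-1}. \]
Under $\pi_h$, each spin in $K_L(h)$ takes each value with probability at least $\gamma_L$.

\begin{lemma}\label{lem:hs}
Let $\|A\|_\op\le1$ and $|\beta|\le B$. One can couple $\sigma\sim\mu_\beta$ with a random $h\in\R^n$ so that:
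\begin{enumerate}
\item[(a)] given $h$, the law of $\sigma$ is $\pi_h$;
\item[(b)] $\E\|h\|_2^2\le5B^2n$;
\item[(c)] $\Pr[i\in K_L(h)\mid\sigma]\ge3/4$ whenever $|m_i(\sigma)|\le L$.
\end{enumerate}
\end{lemma}

Appendix \ref{app:aux} proves the last two lemmas in the forms stated.

\section{Learning Truncated Ising Models}\label{sec:learn}

We work under one assumption that covers both spectrally bounded matrices and those of \cite{CP25}.

\begin{assumption}\label{asm}
For some $\lambda\ge1$ and $\alpha\in(0,1]$:
\begin{itemize}
\item $\|A\|_\op\le1$ and $\|A\|_F^2\ge\alpha n$;
\item either $\alpha\ge1/\lambda$ or $\|A\|_\infty\le\lambda$;
\item $|\beta^*|\le B$, and $S$ is the solution set of a satisfiable $k$-CNF formula with $M$ clauses.
\end{itemize}
\end{assumption}

\begin{remark*}[Assumptions]
Under Assumption \ref{asm}, constants $c,C$ depend only on $B$ and $\lambda$. For constant $\alpha$ the second item is no restriction, since we can take $\lambda=1/\alpha$. Its other alternative is used only in Corollary \ref{cor:graph}, where $\alpha$ may tend to zero. In both cases \eqref{eq:basic} gives
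\begin{equation}\label{eq:few}
\#\{i:|m_i(\sigma)|>L\}\le\alpha n/L\qquad\text{for all }\sigma\text{ and all }L\ge\lambda.
\end{equation}
\end{remark*}

\begin{theorem}[Main result]\label{thm:main}
For all $B\ge1$ and $\alpha\in(0,1]$ there are $c,C>0$ such that the following holds. Let $\|A\|_\op\le1$, $\|A\|_F^2\ge\alpha n$ and $|\beta^*|\le B$. Let $\Phi$ be a $k$-CNF formula of degree at most $d$, where
\[ \log(dk)\le c\sqrt{k\log k}. \]
Then for every $t>0$ the trimmed MPLE satisfies
\[ \Pr\nolimits_{\beta^*,S}\big[|\hat\beta-\beta^*|\ge t\big]\le\frac{C\log^2(2d)}{nt^2}. \]
The MPLE satisfies the same bound with $k$ in place of $\log^2(2d)$.
\end{theorem}

For $\tau\in\{\pm1\}^n$ let $A^\tau_{ij}=\tau_i\tau_jA_{ij}$. A random matrix is \emph{gauge invariant} if $A^\tau$ has the law of $A$ for every $\tau$. This holds whenever the entries above the diagonal are independent and symmetric.

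\begin{theorem}[Spin glasses]\label{thm:glass}
For all $B\ge1$ and $\alpha\in(0,1]$ there are $c,C>0$ such that the following holds. Let $A$ be gauge invariant, and suppose that $\|A\|_\op\le1$ and $\|A\|_F^2\ge\alpha n$ with probability at least $1-\delta$. Fix $|\beta^*|\le B$ and a $k$-CNF formula of degree $d\le c\,2^k/k$. Then, over the draw of $A$ and $\sigma$, the MPLE satisfies
\[ \Pr\big[|\hat\beta-\beta^*|\ge t\big]\le\frac{Ck}{nt^2}+4e^{-cn/k^2}+\delta\qquad\text{for every }t>0. \]
\end{theorem}

The SK model is the case $A_{ij}=g_{ij}/(3\sqrt n)$ with independent standard Gaussians $g_{ij}$, $i<j$. There one can take $\alpha=1/10$ and $\delta=e^{-\Omega(n)}$.

\begin{corollary}[Bounded-degree graphs]\label{cor:graph}
For every $B\ge1$ there are $c,C>0$ such that the following holds. Let $A$ have entries $\pm1/\Delta$ on the edges of a graph with maximum degree $\Delta$ and no isolated vertex, and zeros elsewhere. If $|\beta^*|\le B$ and $d\le c(1+e^{-2B})^k/(k\Delta^2)$, then the MPLE has error at most $C\Delta^2/\sqrt n$ with probability at least $99\%$.
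\end{corollary}

\begin{remark*}[The algorithm]
One pass over $A$ and $\Phi$ computes all $m_i$ and $e_i$. The function $\phi_1(\cdot;\sigma)$ is nondecreasing and then takes $O(n)$ operations to evaluate. Bisection therefore finds $\hat\beta$ to within $1/n$ in $O(n\log(2Bn))$ further operations.
\end{remark*}

\subsection{Roadmap for Proving Theorem \ref{thm:main}}\label{sec:roadmap}

All three results follow from the next criterion, which makes no assumption on the degree of the formula.

\begin{proposition}\label{prop:criterion}
There are $c_0,C>0$, depending only on $B$ and $\lambda$, such that the following holds under Assumption \ref{asm}. Suppose that $\eps>0$ satisfies
\[ \mu_{\beta^*}(S)\ge e^{-\eps n}\quad\text{and}\quad\eps w\le c_0\alpha,\qquad\text{where }w=\min\Big\{k,\ \log\Big(e+\frac M{\eps n}\Big)\Big\}. \]
Then for every $t>0$,
\[ \Pr\nolimits_{\beta^*,S}\big[|\hat\beta-\beta^*|\ge t\big]\le\frac{CV}{\alpha^2nt^2}+\min\big\{10^{-3},\,e^{-c_0\alpha n/w}\big\}, \]
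where $V=k$ for the MPLE and $V=1+kw\eps$ for the trimmed MPLE.
\end{proposition}

Its proof starts from the usual convexity bound. Optimality of $\hat\beta$ on $[-B,B]$ gives $(\hat\beta-\beta^*)\phi_1(\hat\beta;\sigma)\le0$. By the mean value theorem,
\begin{equation}\label{eq:ratio}
|\hat\beta-\beta^*|\cdot\min_{|\beta|\le B}\phi_2(\beta;\sigma)\le|\phi_1(\beta^*;\sigma)|.
\end{equation}
Section \ref{sec:first} controls $\phi_1$, Section \ref{sec:second} controls $\phi_2$, and Section \ref{sec:survival} bounds $\eps$. The lemmas are proved in Appendices \ref{app:first}--\ref{app:survival} and are combined in Appendix \ref{app:main}.

\subsection{Analysis of the First Derivative}\label{sec:first}

The next lemma extends Chatterjee's variance bound \cite{Cha07} to truncated models.

\begin{lemma}\label{lem:score}
Under Assumption \ref{asm},
\[ \E_{\beta^*,S}\,\phi_1(\beta^*;\sigma)^2\le
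\begin{cases}Ckn&\text{for the MPLE,}\\ C\big(n+k\,\E_{\beta^*,S}N_{2L+2}\big)&\text{for the trimmed MPLE.}\end{cases} \]
\end{lemma}

\subsection{Second Derivative Bound}\label{sec:second}

For both estimators and all $|\beta|\le B$,
\begin{equation}\label{eq:hess}
\phi_2(\beta;\sigma)\ge\frac1{\cosh^2(BL)}\Big(\sum_{i:|m_i|\le L}m_i^2-L^2N_L(\sigma)\Big).
\end{equation}
We show that $N_L$ is small and then that the sum is large.

\subsubsection{Ensuring Flippability}

We begin with product measures.

\begin{lemma}[Coding lemma]\label{lem:coding}
Let $\pi$ be a product measure under which each spin in a set $K$ takes each value with probability at least $\gamma>0$. Let $S$ be the solution set of a CNF formula, and let $N(\sigma)$ count the frozen variables in $K$. Let $r\ge1$ be an integer, and let $M_r$ count the clauses with more than $r$ literals. Then
\[ \sum_{\sigma\in S}\pi(\sigma)\exp\Big(\frac{\gamma N(\sigma)}{2r}\Big)\le\exp\Big(\frac4\gamma M_re^{-\gamma r/4}\Big). \]
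\end{lemma}

The left side is not conditioned on $S$, so the bound can be averaged over the mixture of Lemma \ref{lem:hs}. Conditioning afterwards costs a factor $1/\mu_{\beta^*}(S)$.

\begin{lemma}\label{lem:frozen}
Under Assumption \ref{asm}, suppose $\mu_{\beta^*}(S)\ge e^{-\eps n}$, and define $w$ as in Proposition \ref{prop:criterion}. For every $L\ge1$,
\[ \E_{\beta^*,S}\exp\Big(\frac{\gamma_L^2N_L}{20w}\Big)\le\exp\Big(\frac{5\eps n}{\gamma_L}\Big),\qquad\text{and hence}\qquad\E_{\beta^*,S}N_L\le\frac{100\,w\eps n}{\gamma_L^3}. \]
\end{lemma}

\subsubsection{Bounding the Magnetizations}

The next bound concerns the untruncated model. Its failure probability is small enough to survive conditioning on $S$.

\begin{lemma}\label{lem:magnet}
There are $\kappa>0$ and $L\ge\lambda$, depending only on $B$ and $\lambda$, such that under Assumption \ref{asm},
\[ \mu_{\beta^*}\Big[\sum_{i:|m_i|\le L}m_i^2\le\kappa\alpha n\Big]\le8e^{-\kappa\alpha n}. \]
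\end{lemma}

\subsection{Bounding the Survival Probability}\label{sec:survival}

The first bound holds for every matrix and leads to Theorem \ref{thm:main}.

\begin{lemma}\label{lem:survive}
Let $\|A\|_\op\le1$, $|\beta|\le B$ and $\log(dk)\le\frac16\sqrt{k\log k}$. Then
\[ \mu_\beta(S)\ge\exp\Big(-500B^2\,\frac{\log(dk)}{k\log k}\,n\Big). \]
\end{lemma}

The second uses only the size of $S$ and leads to Theorem \ref{thm:glass}. Let $\mu^\tau_\beta$ be the Ising measure with matrix $A^\tau$.

\begin{lemma}\label{lem:gauge}
Let $\|A\|_\op\le1$, $|\beta|\le B$ and $|S|\ge2^ne^{-sn}$, where $1/n\le s\le1$. For uniform $\tau\in\{\pm1\}^n$, with probability at least $1-4e^{-sn}$,
\[ \mu_\beta^\tau(S)\ge\exp(-26B\sqrt s\,n). \]
\end{lemma}

\section{Impossibility above the Threshold}\label{sec:lower}

For $B\ge5$ and $\alpha\le1/2$, the degree condition of Theorem \ref{thm:main} is optimal up to the value of $c$.

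\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that the following holds for all sufficiently large $k$ and all $d\ge\exp(C\sqrt{k\log k})$. There is an interval $I\subset(3,5)$ of positive length, depending only on $k$, and for infinitely many $n$ there are a matrix $A$ and a satisfiable $k$-CNF formula of degree at most $d$, such that $\|A\|_\op\le1$, $\|A\|_F^2\ge n/2$ and
\[ \sup_{\beta,\beta'\in I}d_{\mathrm{TV}}\big(\Pr\nolimits_{\beta,S},\Pr\nolimits_{\beta',S}\big)\le e^{-\Omega_k(n)}. \]
In particular, no estimator is consistent on $I$.
\end{theorem}

The proof, in Appendix \ref{app:lower}, uses two gadgets. The first forces a set of spins to be either constant or far from constant.

\begin{lemma}\label{lem:rigid}
Let $1\le p\le k$ be an integer, let $b=\lceil k/p\rceil$, and let $t>2pb$ be a multiple of $b$. There is a $k$-CNF formula on $t$ variables, of degree at most $2(2p+1)b4^p$, that both constant assignments satisfy. In every other solution, each sign occurs at least $pt/(4k)$ times.
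\end{lemma}

The second fixes a Hamming weight exactly, at an entropy cost of $O(1/p)$ per bit. Fixing the weight of each block of $p$ bits would cost $\Theta(\log(p)/p)$ per bit, which is too much to match Theorem \ref{thm:main}.

\begin{lemma}[\cite{LR26}]\label{lem:lock}
Let $p\ge2$, $q=p(p+1)$ and $0<r<q$ be integers. There are $p^2$ constraints on $q$ bits, each depending on at most $2(p+1)$ bits, that have at least $e^{-(2p+1)}\binom qr$ common solutions, all of Hamming weight $r$.
\end{lemma}

\section*{Conclusion and Future Work}

Under an operator norm bound, one sample determines the inverse temperature up to formula degree $\exp(\Theta(\sqrt{k\log k}))$ in the worst case, and up to $\Theta(2^k/k)$ under symmetric disorder. Three questions remain. (i) The hard instances are at low temperature. What is the worst-case threshold when $B$ is small? (ii) Can the factors $\log(2d)$ and $\sqrt k$ in the error be removed all the way up to the thresholds? (iii) Does Theorem \ref{thm:glass} hold with a degree bound that does not depend on $B$?

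\appendix

\section{Omitted Proofs of Section \ref{sec:aux}}\label{app:aux}

\begin{proof}[Proof of Lemma \ref{lem:lll}]
Let $x=2(1-\eta)^k\le1/(2dk)$, and identify a subformula with the event that it is satisfied. We show by induction on the size of $\Phi'\subseteq\Phi$ that $\nu(\Phi')>0$ and that $\nu(Q\text{ is violated}\mid\Phi')\le x$ for every clause $Q$ of $\Phi$.

Positivity follows from the hypothesis for smaller subformulas. Obtain $\Phi''$ from $\Phi'$ by deleting the at most $dk$ clauses that share a variable with $Q$. Adding them back one at a time gives $\nu(\Phi'\mid\Phi'')\ge(1-x)^{dk}\ge1/2$. The event $\Phi''$ does not involve the variables of $Q$, so $\nu(Q\text{ is violated}\mid\Phi'')\le(1-\eta)^k$. Dividing completes the induction.

Thus $\nu(S)\ge(1-x)^M\ge e^{-2xM}$. For the marginal bound, delete the at most $d$ clauses containing $i$ and divide in the same way.
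\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hs}]
Let $J=\beta A+B\,\mathrm{Id}$, so that $0\preceq J\preceq2B\,\mathrm{Id}$ and $\mu_\beta(\sigma)\propto e^{\sigma^\top J\sigma/2}$. Let $g$ be an independent standard Gaussian vector, and put $y=J^{1/2}\sigma+g$ and $h=J^{1/2}y$. The joint density of $(\sigma,y)$ is proportional to $\exp(\langle h,\sigma\rangle-\|y\|_2^2/2)$, which proves (a). For (b), we have $\E\|h\|_2^2=\E\|J\sigma\|_2^2+\operatorname{tr}J\le4B^2n+Bn$. Given $\sigma$, the variable $h_i$ has mean $\beta m_i+B\sigma_i$ and variance $B$. By Chebyshev's inequality it lies within $2B$ of its mean with probability at least $3/4$, which proves (c).
\end{proof}

\section{Omitted Proofs of Section \ref{sec:roadmap} (Proof of Theorem \ref{thm:main})}\label{app:main}

\begin{proof}[Proof of Proposition \ref{prop:criterion}]
We may assume $t\le2B$. Take $\kappa$ and $L$ from Lemma \ref{lem:magnet}. Since $w\ge1$, choosing $c_0\le\kappa/2$ gives $\eps\le\kappa\alpha/2$. Hence
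\[ \Pr\nolimits_{\beta^*,S}\Big[\sum_{i:|m_i|\le L}m_i^2\le\kappa\alpha n\Big]\le8e^{\eps n-\kappa\alpha n}\le\frac{16}{\kappa\alpha n}\le\frac C{\alpha^2nt^2}. \]
Markov's inequality, applied to each of the two bounds in Lemma \ref{lem:frozen}, gives
\[ \Pr\nolimits_{\beta^*,S}\Big[N_L\ge\frac{\kappa\alpha n}{2L^2}\Big]\le\min\Big\{\frac{200L^2w\eps}{\gamma_L^3\kappa\alpha},\ \exp\Big(\frac{5\eps n}{\gamma_L}-\frac{\gamma_L^2\kappa\alpha n}{40L^2w}\Big)\Big\}. \]
For small $c_0$ this is at most $\min\{10^{-3},e^{-c_0\alpha n/w}\}$. Outside these two events, \eqref{eq:hess} and \eqref{eq:ratio} give $|\hat\beta-\beta^*|\le C|\phi_1(\beta^*;\sigma)|/(\alpha n)$. Lemma \ref{lem:score}, together with Lemma \ref{lem:frozen} at level $2L+2$, gives $\E_{\beta^*,S}\,\phi_1(\beta^*;\sigma)^2\le CVn$. One more application of Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
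Take $\lambda=1/\alpha$ and $c\le1/6$. By Lemma \ref{lem:survive}, the formula is satisfiable and we may use $\eps=500B^2\log(dk)/(k\log k)$. Since $\eps\ge1/k$ and $M\le dn/k$,
\[ w\le\log(e+d)\le2\log(2d)\le2\log(dk). \]
Thus $\eps w\le1000B^2c^2$, which is at most $c_0\alpha$ for small $c$. Moreover $\log(dk)/\log k\le\log(2d)/\log2$, so $1+kw\eps\le C\log^2(2d)$. Apply Proposition \ref{prop:criterion}. Its last term is at most $w/(c_0\alpha n)$, which is absorbed in the claimed bounds because we may assume $t\le2B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:glass}]
Take $\lambda=1/\alpha$, $c\le1/4$ and $s=4c/k^2$. If $sn<1$ the claimed bound exceeds $1$, so assume $sn\ge1$. Lemma \ref{lem:lll} for the uniform measure gives $|S|\ge2^n\exp(-4M2^{-k})\ge2^ne^{-sn}$.

By gauge invariance we may replace $A$ by $A^\tau$ for an independent uniform $\tau$. This preserves both norms. Condition on a matrix $A$ that satisfies the two norm bounds. By Lemma \ref{lem:gauge}, except with probability $4e^{-sn}$ we may use $\eps=52B\sqrt c/k$. Then $\eps w\le52B\sqrt c\le c_0\alpha$ for small $c$. Apply Proposition \ref{prop:criterion}. Its last term is at most $k/(c_0\alpha n)$ and is absorbed as before.
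\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:graph}]
Here $\|A\|_\op\le\|A\|_\infty\le1$, so we may take $\lambda=1$ and $\alpha=\Delta^{-2}$. Since $|m_i|\le1\le L$, the MPLE coincides with the trimmed MPLE. For $c\le1/4$, Lemma \ref{lem:lll} applies to $\mu_{\beta^*}$ with $1-\eta=(1+e^{-2B})^{-1}$, and allows $\eps=4c/(k\Delta)^2$. Then $\eps w\le4c\alpha$ and $V\le2$. Choose $c\le c_0/4$ and apply Proposition \ref{prop:criterion}.
\end{proof}

To compare with \cite{CP25}, note that \eqref{eq:CP} implies $k\ge\Delta^3$ and $(1+e^{-2B})^k\ge(d^2k)^4$. Hence $dk\Delta^2\le k^{-2}(1+e^{-2B})^k$, and the corollary applies once $k^2\ge1/c$.

\section{Omitted Proofs of Section \ref{sec:first} (Proof of Lemma \ref{lem:score})}\label{app:first}

Write $\beta=\beta^*$ and $P=\Pr_{\beta,S}$, and let $\E$ be expectation under $P$. Put $\psi(x)=x\omega(x)$ and $g(x,s)=\psi(x)(s-\tanh\beta x)$ for $s=\pm1$. We have $|\psi(x)|\le|x|$, the derivatives $\psi'$ and $\psi''$ are bounded by an absolute constant, and $|z|/\cosh^2z\le1$. Therefore $|\partial_xg|$ and $|\partial_x^2g|$ are bounded by some $G=O(B)$.

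Let $Y_i=g(m_i,\sigma_i)$ and $Y_i'=\partial_xg(m_i,\sigma_i)$. Then $\phi_1=-\sum_ie_iY_i$ and $|Y_i|\le2|\psi(m_i)|\le2|m_i|$. The field $m_j$ does not depend on $\sigma_j$, and $\sigma_j-\tanh(\beta m_j)=\sigma_je^{-\beta m_j\sigma_j}/\cosh(\beta m_j)$. Hence
\begin{equation}\label{eq:reverse}
P(\sigma)Y_j(\sigma)=-P(\sigma^j)Y_j(\sigma^j)\qquad\text{whenever }\sigma,\sigma^j\in S.
\end{equation}
For $i\ne j$ split $e_ie_j=e_{ij}+b_{ij}$, where
\[ e_{ij}=e_ie_j\mathbf 1\{\sigma^{ij}\in S\},\qquad b_{ij}=e_ie_j\mathbf 1\{\sigma^{ij}\notin S\}. \]

\paragraph{Faces with four corners in $S$.}
The set $\{\sigma\in S:e_{ij}=1\}$ is invariant under flipping $j$, and $m_i(\sigma^j)=m_i(\sigma)-2A_{ij}\sigma_j$. By \eqref{eq:reverse} and Taylor's theorem,
\[ \E[e_{ij}Y_iY_j]=\tfrac12\E\big[e_{ij}Y_j\,(Y_i(\sigma)-Y_i(\sigma^j))\big]\le\E[e_{ij}A_{ij}Y_i'\sigma_jY_j]+GA_{ij}^2\,\E|Y_j|. \]
By \eqref{eq:basic}, the last terms sum to at most $2Gn$. In the first term substitute $e_{ij}=e_ie_j-b_{ij}$. The operator norm bound gives $\sum_{i,j}A_{ij}(e_iY_i')(e_j\sigma_jY_j)\le2Gn$. The diagonal terms satisfy $\sum_iY_i^2\le4n$. Altogether,
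\begin{equation}\label{eq:var}
\E\phi_1^2\le(4+4G)n+E_1+E_2,\qquad E_1=\sum_{i\ne j}\E\big[b_{ij}|A_{ij}Y_i'Y_j|\big],\quad E_2=\sum_{i\ne j}\E\big[b_{ij}|Y_iY_j|\big].
\end{equation}

\paragraph{Faces with three corners in $S$.}
For $\tau\in S$ and each variable $i$ frozen in $\tau$, fix a clause $Q_i(\tau)$ that is critical for $i$. For the MPLE, let $D(\tau)$ be the set of all frozen variables. For the trimmed MPLE, let it be the set of frozen $i$ with $|m_i(\tau)|\le2L+2$.

Suppose $(\sigma,i,j)$ contributes a nonzero term to $E_1$ or $E_2$, and let $\tau=\sigma^j\in S$. Then $\tau^i\notin S$ and $|m_i(\tau)-m_i(\sigma)|\le2$, so $i\in D(\tau)$. The clause $Q_i(\tau)$ is violated by $\tau^i$ and satisfied by $\tau^{ij}=\sigma^i$, so it contains $j$. By \eqref{eq:reverse}, $P(\sigma)|Y_j(\sigma)|=P(\tau)|Y_j(\tau)|$. We may therefore rewrite both sums in terms of $\tau$.

Let $n_j(\tau)$ count the $i\in D(\tau)$ with $j\in Q_i(\tau)$, so that $\sum_jn_j\le k|D|$. Two applications of Cauchy--Schwarz, with \eqref{eq:basic}, give
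\[ E_1\le2G\,\E\sum_j|m_j|\sum_{i\in D:\,j\in Q_i}|A_{ij}|\le2G\,\E\sum_j|m_j|\sqrt{n_j}\le2G\,\E\sqrt{nk|D|}\le G(n+k\,\E|D|). \]
The summands of $E_2$ are symmetric in $i$ and $j$. At the cost of a factor $2$, keep only the terms with $|\psi(m_j(\sigma))|\le|\psi(m_i(\sigma))|$. As $m_j(\tau)=m_j(\sigma)$, these satisfy $|Y_i(\sigma)Y_j(\tau)|\le4\psi(m_i(\sigma))^2$. Hence
\[ E_2\le8k\,\E\sum_{i\in D}\ \max_{|x-m_i|\le2}\psi(x)^2. \]
For the MPLE, $|D|\le n$ and the last sum is at most $\sum_i(|m_i|+2)^2\le9n$. For the trimmed MPLE, $|D|=N_{2L+2}$ and the last sum is at most $4L^2N_{2L+2}$. Substituting in \eqref{eq:var} proves the lemma.\qed

\section{Omitted Proofs of Section \ref{sec:second}}\label{app:second}

\subsection{Proof of Lemma \ref{lem:coding}}

Condition on the spins outside $K$, and delete satisfied clauses and false literals. This does not increase $M_r$ or change which variables of $K$ are frozen. So we may assume $K=[n]$. Then $\pi_i(\pm1)\le1-\gamma\le e^{-\gamma}$ for every $i$.

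\paragraph{Pinning long critical clauses.}
Given $\sigma\in S$, start with $U=\emptyset$ and scan the clauses in a fixed order. If the current clause has exactly one true literal and more than $r$ variables outside $U$, add all its variables to $U$. Let $\rho(\sigma)$ be the final partial assignment $\sigma_U$. Write $|\rho|$ for the number of variables that $\rho$ assigns.

Let $\mathcal R_j$ be the set of partial assignments that occur, for some $\sigma\in S$, after $j$ clauses have been scanned. At step $j$, an element of $\mathcal R_{j-1}$ either stays unchanged or is extended to the $u>r$ unassigned variables of clause $j$. At most one of the new literals is true, so there are at most $u+1$ extensions. Since $u+1\le\frac4\gamma e^{\gamma u/4}$, we have $(u+1)e^{-\gamma u/2}\le\frac4\gamma e^{-\gamma r/4}$. By induction, the final set $\mathcal R$ satisfies
\begin{equation}\label{eq:pin}
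\sum_{\rho\in\mathcal R}e^{-\gamma|\rho|/2}\le\Big(1+\frac4\gamma e^{-\gamma r/4}\Big)^{M_r}.
\end{equation}

\paragraph{Coding the remaining variables.}
Fix $\rho\in\mathcal R$ with domain $U$, and let $S_\rho=\{\sigma\in S:\rho(\sigma)=\rho\}$. Given an ordering of $[n]\setminus U$, extend $\rho$ at random, one variable at a time. If some clause containing the current variable $i$ has all its other literals already false, set $i$ so as to satisfy the first such clause, and call $i$ \emph{forced}. Otherwise draw $i$ from $\pi_i$.

Let $F(\sigma)$ be the number of forced variables along the run that produces $\sigma\in S_\rho$. Forced values agree with $\sigma$, because $\sigma$ is a solution. So the procedure outputs $\sigma$ with probability
\[ \prod_{i\notin U\text{ not forced}}\pi_i(\sigma_i)\ge\pi(\sigma)e^{\gamma|\rho|+\gamma F(\sigma)}. \]
For every ordering, it follows that $\sum_{\sigma\in S_\rho}\pi(\sigma)e^{\gamma F(\sigma)}\le e^{-\gamma|\rho|}$.

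Let $i\notin U$ be frozen in $\sigma\in S_\rho$. A clause critical for $i$ has at most $r$ variables outside $U$, since otherwise the scan would have added $i$ to $U$. In a uniformly random ordering, $i$ comes last among them with probability at least $1/r$, and it is then forced. The mean of $F(\sigma)$ is thus at least
\[ \frac{(N(\sigma)-|\rho|)_+}r\ge\frac{N(\sigma)}{2r}-\frac{|\rho|}2. \]
Averaging over orderings and using Jensen's inequality gives
\[ \sum_{\sigma\in S_\rho}\pi(\sigma)e^{\gamma N(\sigma)/(2r)}\le e^{-\gamma|\rho|/2}. \]
Sum over $\rho$ and apply \eqref{eq:pin}.\qed

\subsection{Proof of Lemma \ref{lem:frozen}}

Put $\gamma=\gamma_L$ and $r=\min\{k,\lceil\frac4\gamma\log(e+M/(\eps n))\rceil\}$, so that $r\le5w/\gamma$. Since $M_k=0$, either value of $r$ gives $M_re^{-\gamma r/4}\le\eps n$.

Take the coupling of Lemma \ref{lem:hs}, and let $N(\sigma,h)$ count the frozen variables in $K_L(h)$. Applying Lemma \ref{lem:coding} to $\pi_h$ and averaging over $h$ gives
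\[ \E\big[\mathbf 1\{\sigma\in S\}\,e^{\gamma N(\sigma,h)/(2r)}\big]\le e^{4\eps n/\gamma}. \]
By Lemma \ref{lem:hs}(c), $\E[N(\sigma,h)\mid\sigma]\ge N_L(\sigma)/2$. Jensen's inequality, conditionally on $\sigma$, shows that the left side is at least $\E[\mathbf 1\{\sigma\in S\}e^{\gamma^2N_L/(20w)}]$. Dividing by $\mu_{\beta^*}(S)\ge e^{-\eps n}$ proves the first bound. The second follows from it by Jensen's inequality.\qed

\subsection{Proof of Lemma \ref{lem:magnet}}

Let $\gamma=\gamma_{2\lambda}$, $K=K_{2\lambda}(h)$ and $\kappa=\gamma/2048$. Choose $L\ge8\lambda$ so large that $\log(eL)/L\le\kappa/\lambda$. We may assume $\gamma\alpha n\ge1024$, since otherwise the claimed bound exceeds $1$. Let $\mathcal E$ be the event in the lemma.

Call $h$ \emph{good} if $\sum_{j\in K}\sum_iA_{ij}^2\ge\alpha n/4$. For every $\sigma$, \eqref{eq:basic} and \eqref{eq:few} show that the columns $j$ with $|m_j|\le2\lambda$ have total squared norm at least $\alpha n/2$. By Lemma \ref{lem:hs}(c), in expectation at most a quarter of this total comes from columns outside $K$. Markov's inequality gives $\Pr[h\text{ is good}\mid\sigma]\ge1/2$. Therefore
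\[ \mu_{\beta^*}(\mathcal E)\le2\sup_{h\text{ good}}\pi_h(\mathcal E). \]

Fix a good $h$ and a set $T$ with $|T|\le\alpha n/L\le\alpha n/8$. The function $f_T(\sigma)=(\sum_{i\notin T}m_i^2)^{1/2}$ is convex and $1$-Lipschitz. Under $\pi_h$ the spins are independent, and those in $K$ have variance at least $2\gamma$. So
\[ \E_{\pi_h}f_T^2\ge2\gamma\sum_{i\notin T}\sum_{j\in K}A_{ij}^2\ge2\gamma\Big(\frac{\alpha n}4-|T|\Big)\ge\frac{\gamma\alpha n}4. \]
Integrating Lemma \ref{lem:tal} gives $\E_{\pi_h}(f_T-\med f_T)^2\le64$. Hence $\E_{\pi_h}f_T^2\le2(\med f_T)^2+128$, and $(\med f_T)^2\ge\gamma\alpha n/16$. By Lemma \ref{lem:tal} again,
\[ \pi_h[f_T^2\le\kappa\alpha n]\le\pi_h\big[f_T\le\tfrac12\med f_T\big]\le4e^{-\gamma\alpha n/1024}=4e^{-2\kappa\alpha n}. \]
On $\mathcal E$, this event occurs for $T=\{i:|m_i|>L\}$, which has size at most $\alpha n/L$ by \eqref{eq:few}. If $\|A\|_\infty\le\lambda$, this set is always empty. Otherwise $\alpha\ge1/\lambda$, and there are at most $(eL)^{n/L}\le e^{\kappa\alpha n}$ candidates for $T$. A union bound gives $\pi_h(\mathcal E)\le4e^{-\kappa\alpha n}$.\qed

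\section{Omitted Proofs of Section \ref{sec:survival}}\label{app:survival}

\subsection{Proof of Lemma \ref{lem:survive}}

Let $\eta=\log(4dk)/k$, so that $4dk(1-\eta)^k\le1$. Since $dk\ge2$ and $\log k\le\sqrt k$,
\[ \eta\le\frac{3\log(dk)}k\le\frac12k^{-1/4}. \]
Fix $h$. Let $T$ be the set of spins whose less likely value under $\pi_h$ has probability below $\eta$. For $i\in T$ we have $e^{2|h_i|}>1/\eta-1\ge k^{1/4}$, so $|h_i|\ge\frac18\log k$. Let $\nu$ be the product measure obtained from $\pi_h$ by raising these probabilities to $\eta$.

Lemma \ref{lem:lll} applies to $\nu$. It gives $\nu(S)\ge e^{-n/k^2}$, and under $\nu(\cdot\mid S)$ each $i\in T$ takes its less likely value with probability at most $2\eta$. At that value, $\log(\nu_i/\pi_{h,i})=\log(\eta(1+e^{2|h_i|}))\le2|h_i|$. At the other value the logarithm is negative. Now $\pi_h(S)=\nu(S)\,\E_{\nu(\cdot\mid S)}[\pi_h/\nu]$, so Jensen's inequality gives
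\[ -\log\pi_h(S)\le\frac n{k^2}+4\eta\sum_{i\in T}|h_i|\le\frac n{k^2}+\frac{32\eta\|h\|_2^2}{\log k}. \]
Finally, $\mu_\beta(S)=\E\,\pi_h(S)$ by Lemma \ref{lem:hs}. Jensen's inequality and part (b) of that lemma give
\[ -\log\mu_\beta(S)\le\frac n{k^2}+\frac{160B^2\eta n}{\log k}\le500B^2\,\frac{\log(dk)}{k\log k}\,n, \]
as claimed.\qed

\subsection{Proof of Lemma \ref{lem:gauge}}

We boost an exponentially small probability by concentration, as in \cite{Fri90}. Let $J=\beta A+B\,\mathrm{Id}$ and $Z=\sum_{\sigma\in\{\pm1\}^n}e^{\sigma^\top J\sigma/2}$, and write $\circ$ for the entrywise product. For $x\in[-1,1]^n$ define
\[ f(x)=\log\sum_{\sigma\in S}\exp\Big(\frac12(x\circ\sigma)^\top J(x\circ\sigma)\Big)-\log Z. \]
Since $J\succeq0$, the function $f$ is convex. Its gradient is an average of the vectors $\sigma\circ J(x\circ\sigma)$, so $f$ is $2B\sqrt n$-Lipschitz. For uniform $\tau$, Lemma \ref{lem:tal} gives
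\begin{equation}\label{eq:conc}
\Pr\big[|f(\tau)-\med f|\ge t\big]\le4e^{-t^2/(64B^2n)}.
\end{equation}
We have $e^{f(\tau)}=\mu_\beta^\tau(S)=\sum_{\sigma\in S}\mu_\beta(\tau\circ\sigma)$. This quantity is at most $1$, and its mean is $|S|/2^n\ge e^{-sn}$. Therefore
\[ \Pr[f(\tau)\ge-sn-\log2]\ge\tfrac12e^{-sn}. \]
At $t=16B\sqrt s\,n$, the right side of \eqref{eq:conc} is $4e^{-4sn}<\frac12e^{-sn}$, because $sn\ge1$. It follows that
\[ \med f\ge-sn-\log2-16B\sqrt s\,n\ge-18B\sqrt s\,n. \]
Now apply \eqref{eq:conc} with $t=8B\sqrt s\,n$.\qed

\section{Omitted Proofs of Section \ref{sec:lower} (Proof of Theorem \ref{thm:lower})}\label{app:lower}

The \emph{mirror image} of a clause is obtained by negating all its literals.

\begin{proof}[Proof of Lemma \ref{lem:rigid}]
Split the variables into $t/b$ blocks of size $b$, arranged in a cycle. Consider each variable $v$ and each choice of $p$ blocks among the $2p$ that follow the block of $v$. Pick $k-1$ distinct variables $v_1,\dots,v_{k-1}$ in the chosen blocks, and include the clause $v\vee\neg v_1\vee\dots\vee\neg v_{k-1}$ and its mirror image. A given variable can occur only when $v$ lies in its own block or one of the $2p$ preceding blocks, which gives the degree bound. Both constant assignments are solutions.

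Take a nonconstant solution, and call a block \emph{marked} if it contains a $-1$. The clauses force more than $p$ of the $2p$ blocks after a marked block to be marked. Jump to the last of these and repeat. Each jump advances by at most $2p$ blocks, of which more than $p$ are marked. Continuing around the cycle indefinitely shows that at least half of all blocks are marked. So $-1$ occurs at least $t/(2b)\ge pt/(4k)$ times. The mirror images give the same bound for $+1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lock}]
For each $a\in\{p,p+1\}$, split the bits into $a$ equal blocks, with weights $z_1,\dots,z_a$. Choose shifts $s_1,\dots,s_a\in\mathbb Z_a$ uniformly subject to $\sum_is_i\equiv\binom a2-r\pmod a$, independently for the two values of $a$. Impose $z_i+s_i\not\equiv z_j+s_j\pmod a$ for all $i<j$. This gives $\binom p2+\binom{p+1}2=p^2$ constraints, each on at most $2(p+1)$ bits.

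In a solution, the values $z_i+s_i$ run over all of $\mathbb Z_a$, so the total weight is $r$ modulo $a$. It is therefore $r$ modulo $q$, and it equals $r$ because $0<r<q$. Conversely, for a fixed string of weight $r$, the vector $(z_i+s_i)_i$ is uniform among the $a^{a-1}$ vectors with sum $\binom a2$. Its entries are distinct with probability $a!/a^{a-1}\ge e^{-a}$. So the expected number of solutions is at least $e^{-(2p+1)}\binom qr$, and some choice of shifts attains this.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Throughout, $k$ is larger than an absolute constant. Set
\[ \ell=\lceil\log k\rceil,\qquad p=\lceil\sqrt{32k\ell}\,\rceil,\qquad q=p(p+1),\qquad b=\lceil k/p\rceil. \]
Let $t$ be a large multiple of $bq$, and put $u=\ell^2t$ and $n=t+3u\le4u$.

\medskip\noindent\textbf{The matrix.}
Split the spins into sets $T,U,W$ of sizes $t,u,2u$, and fix a perfect matching on $W$. Put
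\[ A_{ij}=\begin{cases}1/(2u)&\text{if }i,j\in U\text{ and }i\ne j,\\ 1/(2\sqrt{tu})&\text{if one of }i,j\text{ is in }T\text{ and the other is in }U,\\ 1&\text{if }ij\text{ is a matching edge,}\end{cases} \]
and $A_{ij}=0$ otherwise. The first two parts each have operator norm at most $1/2$. The third has norm $1$ and acts on separate coordinates. So $\|A\|_\op\le1$, and $\|A\|_F^2\ge2u\ge n/2$.

Let $x$ and $y$ be the average spins on $U$ and $T$, and let $z_e=\sigma_i\sigma_j$ for a matching edge $e=ij$. The energy $H(\sigma)=\frac12\sigma^\top A\sigma$ satisfies
\begin{equation}\label{eq:energy}
4H(\sigma)+1=u\Big(x^2+\frac{2xy}\ell\Big)+4\sum_ez_e.
\end{equation}
Call the exponential of \eqref{eq:energy} the \emph{mass} of $\sigma$. It is proportional to $\mu_4(\sigma)$.

Let $\mathcal H$ be the binary entropy function, and put $F(x,y)=x^2+2xy/\ell+\mathcal H(\frac{1+x}2)$. Fix $y\in[0,1]$. Then $F(-x,y)\le F(x,y)$ for $x\ge0$. Also $\partial_xF=2x+2y/\ell-\operatorname{artanh}x$ is positive on $(0,1/2]$ and negative near $1$. So $F(\cdot,y)$ has a maximizer in $[1/2,1)$. Let $x^*$ be such a maximizer for $y=1$, and put $F^*=F(x^*,1)$. Using $F(x,y)=F(x,1)-2x(1-y)/\ell$ at a maximizer, and the symmetry $F(-x,-y)=F(x,y)$, we get
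\begin{equation}\label{eq:gap}
\max_xF(x,y)\le F^*-\frac{1-|y|}\ell\qquad\text{for all }y\in[-1,1].
\end{equation}
Finally, let $Z^*=e^{uF^*}(4\cosh4)^u$. The second factor is the sum of $\exp(4\sum_ez_e)$ over all $\sigma_W$.

\medskip\noindent\textbf{The formula.}
Let $r_U=\lfloor q(1+x^*)/2\rfloor$. Let $r_W$ be a mode of the binomial law with $q$ trials and success probability $e^4/(2\cosh4)$. For large $k$, both lie strictly between $0$ and $q$.

Split $U$ into groups of $q$ spins, and apply Lemma \ref{lem:lock} with $r=r_U$ to each group, reading $+1$ as the bit $1$. Split the matching into groups of $q$ edges, and apply the lemma with $r=r_W$ to the values $z_e$ in each group. Each constraint depends on at most $4(p+1)<k$ spins, so it is a conjunction of at most $16^{p+1}$ clauses on those spins. Let $\Psi$ be the resulting formula on $U\cup W$. It has at most $2u16^{p+1}$ clauses and degree at most $p^216^{p+1}$.

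Pad each clause of $\Psi$ to size exactly $k$ with negated variables of $T$, taking these variables in cyclic order. Let $\Phi$ consist of the padded clauses, their mirror images, and the formula of Lemma \ref{lem:rigid} on $T$. Its degree is at most
\[ 2p^216^{p+1}+4k\ell^216^{p+1}+2(2p+1)b4^p\le\exp(C\sqrt{k\log k}). \]
Let $\Lambda\subseteq S$ be the set of solutions that are constant on $T$. It consists of the configurations with $\sigma_T\equiv+1$ that satisfy $\Psi$, together with their negatives. The formula $\Psi$ fixes $x$ and $\sum_ez_e$. By \eqref{eq:energy}, \emph{the energy $H$ is constant on $\Lambda$}.

\medskip\noindent\textbf{The mass of $\Lambda$.}
Solutions of $\Psi$ have $x=x_0$, where $x_0=2r_U/q-1$. Since $0\le x^*-2/q\le x_0\le x^*$, the entropy term at $x_0$ is at least that at $x^*$, and so $F(x_0,1)\ge F^*-8/q$. We have $\binom q{r_U}\ge e^{q\mathcal H(r_U/q)}/(q+1)$, and a mode of the binomial law has probability at least $1/(q+1)$. By Lemma \ref{lem:lock}, the mass of $\Lambda$ is at least
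\[ Z^*\Big(e^{-8}(q+1)^{-2}e^{-2(2p+1)}\Big)^{u/q}\ge Z^*e^{-6u/p}. \]
In particular, $\Phi$ is satisfiable.

\medskip\noindent\textbf{The mass of $S\setminus\Lambda$.}
Fix $\sigma_T$, and suppose its less frequent sign occurs $j$ times, so that $1-|y|=2j/t$. Sum the mass over all values of the other spins, ignoring $\Psi$. There are $u+1$ values of $x$, each taken by at most $\exp(u\mathcal H(\frac{1+x}2))$ configurations of $U$. By \eqref{eq:gap}, the sum is at most $(u+1)Z^*e^{-2\ell j}$.

On $S\setminus\Lambda$, Lemma \ref{lem:rigid} gives $j\ge j_0$, where $j_0=pt/(4k)$. For such $j$ we have $\binom tj\le(4ek/p)^j\le e^{\ell j}$. So the mass of $S\setminus\Lambda$ is at most
\[ 2(u+1)Z^*\sum_{j\ge j_0}e^{-\ell j}\le4(u+1)Z^*e^{-pu/(4k\ell)}\le4(u+1)Z^*e^{-8u/p}, \]
where the last step uses $p^2\ge32k\ell$.

\medskip\noindent\textbf{Conclusion.}
Let $I=[4-\frac1{4p},4+\frac1{4p}]$. Since $|H|\le n/2\le2u$, moving from inverse temperature $4$ to $\beta\in I$ changes the ratio of the two masses by a factor of at most $e^{u/p}$. Hence
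\[ \Pr\nolimits_{\beta,S}[\sigma\notin\Lambda]\le4(u+1)e^{-u/p}\qquad\text{for all }\beta\in I. \]
Conditioned on $\Lambda$, the sample is uniform on $\Lambda$ for every $\beta$. So each $\Pr_{\beta,S}$ with $\beta\in I$ is within $4(u+1)e^{-u/p}$ of this one distribution in total variation. Since $u\ge n/4$ and $p$ depends only on $k$, the theorem follows.
\end{proof}

\end{document}
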